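\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\pk}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\prooftheo}[1]{\medskip\noindent\textsc{Proof of Theorem} \ref{#1}. }
\newcommand{\prooflem}[1]{\noindent\textsc{Proof of Lemma} \ref{#1}. }
\newcommand{\QED}{\hfill $\Box$\medskip}

\begin{document}

\begin{center}
{\bf EXACT TAILS OF PERPETUITIES WITH SMOOTH WEIBULLIAN SCALING}

\bigskip
Claude. Autonomous unpublished manuscript
\bigskip
\end{center}

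\begin{quote}
\noindent
\textbf{Abstract.} We study the perpetuity $R=Q_1+M_1Q_2+M_1M_2Q_3+\cdots$ generated by a risk $Q$ and an independent discount factor $M\in[0,1)$. We assume that $\log\E e^{zQ}$ grows like a power of $z$ and that the log-density of $M$ behaves like $-L(1-x)^{-a}$ as $x\uparrow1$, in both cases with matching bounds on all derivatives. For every $a>0$ we find the tail of $R$ and the associated ruin probability up to a non-explicit factor. This factor tends to a positive constant if $a\le1$, and it is asymptotically periodic in an explicit phase if $a>1$. In the second case we prove that it is non-constant for laws of $M$ arbitrarily close to any given one. The same threshold governs the time of ruin: given ruin and after centering, it is asymptotically normal on a diverging scale if $a\le1$, and tight if $a>1$.

\bigskip
\noindent
\textit{Keywords and phrases}: perpetuity; random scaling; Weibullian tail; Gumbel max-domain of attraction; ruin probability; periodic oscillation.
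\end{quote}

\section{Introduction}

Let $Q$ be a real random variable (rv) and let $M$ be an independent discount factor with values in $[0,1)$. D\c{e}bicki, Farkas and Hashorva (2013) studied the effect of a single multiplication on a light tail. They proved that a bounded positive factor preserves the Gumbel max-domain of attraction when the auxiliary function is regularly varying. They also proved that independent products preserve Weibullian tails, that is, tails equivalent to a regularly varying function times $\exp(-Lu^p)$.

In risk theory the scaling acts once in every period. With $(M_j,Q_j)$ independent copies of $(M,Q)$, one is led to
\[
R_n=\sum_{j=1}^nM_1\cdots M_{j-1}Q_j,\qquad R=\lim_{n\to\infty}R_n,\qquad \nu_u=\inf\{n\ge0:R_n>u\}.
\]
Here $R$ is the perpetuity, $\nu_u$ is the time of ruin for initial capital $u$, and $\psi(u)=\pk{\nu_u<\infty}$ is the ruin probability.

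For multipliers that may exceed $1$, exact power tails are given by the theorem of Kesten (1973) and Goldie (1991). For $M\le1$ and light-tailed $Q$ the theory starts with Goldie and Gr\"ubel (1996). It was developed by Hitczenko and Weso{\l}owski (2009), Hitczenko (2010), Ko{\l}odziejek (2017, 2018) and Le Bihan and Ko{\l}odziejek (2025), whose results concern $\log\pk{R>u}$. The closest to ours are Theorems 3.1 and 3.2 in Ko{\l}odziejek (2018), which give the leading term of this logarithm when $1/(1-M)$ has a Weibull-like tail. Exact asymptotics are known in other settings: for Dickman-type laws (de Bruijn (1951), Vervaat (1972), Iksanov and Iksanov (2026)), for gamma-like tails (Buraczewski et al.\ (2018)), and for exponential functionals of subordinators (Minchev and Savov (2023), Haas (2025)). We obtain exact asymptotics in the Weibullian case, under a smoothness assumption.

Write $f\in\Sy^m$ if $f$ is $C^\infty$ near infinity and $f^{(j)}(x)=O(x^{m-j})$ as $x\to\infty$ for every $j\ge0$. Put
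\[
V=-\log M\in(0,\infty],\qquad k(z)=\log\E e^{zQ},\qquad \ell(\kappa)=-\log\E M^\kappa ,\qquad z,\kappa>0.
\]
Our assumptions are the following.
\begin{itemize}
\item[\bf A1.] $\E\log(1+|Q|)<\infty$, and for some $q\ge1$, $L_0>0$ we have $k\in\Sy^q$ and $k(z)\sim L_0z^q$.
\item[\bf A2.] On some interval $(0,v_0)$ the law of $V$ has density $\exp(-h(1/v))$, where $h\in\Sy^a$ and $h(x)\sim Lx^a$ for some $a,L>0$.
\end{itemize}
For example, {\bf A2} holds if $1/(1-M)$ has density $Cx^\alpha\exp(-Lx^a)$ for large $x$. Condition {\bf A1} holds with $q=1$ if $Q$ is a positive constant or is uniform on $(0,1)$. It holds with $q=p/(p-1)$ if $Q$ has a logarithmic moment and density $C'x^{\alpha'}\exp(-L'x^p)$ for large $x$, where $p>1$; see Lemma \ref{laplace}. Set
\[
d=\frac{q}{q+a(q-1)},\qquad r=(1+a)d ,
\]
so that $d=1$ and $d=p/(p+a)$ in these examples, respectively.

For large $u$ the equation $\E[e^{\gamma Q}M^{u\gamma}]=1$, that is $k(\gamma)=\ell(u\gamma)$, has a unique positive root $\gamma=\gamma(u)$, which is of order $u^{r-1}$. With $u_0$ a large fixed number, define
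\begin{equation}\label{defs}
\mu(u)=k'(\gamma)-u\ell'(u\gamma),\qquad \sigma^2(u)=k''(\gamma)-u^2\ell''(u\gamma),\qquad \tau(u)=\int_{u_0}^u\frac{dx}{\mu(x)} .
\end{equation}
The phase $\tau(u)$ is of order $u^d$. In \eqref{F} below we build from $k$ and $\ell$, in $\lfloor a\rfloor+1$ explicit steps, a function $F\in\Sy^r$ with $F'\sim\gamma$.

\begin{theorem}\label{main}
Assume {\bf A1} and {\bf A2}.\\
(a) If $a\le1$, then there is a constant $C\in(0,\infty)$ such that
\[
\pk{R>u}\sim Ce^{-F(u)},\qquad u\to\infty .
\]
(b) If $a>1$, then there is a continuous, strictly positive function $\Pi$ with period $1$ such that
\[
\pk{R>u}\sim \Pi(\tau(u))\,e^{-F(u)},\qquad u\to\infty .
\]
The same statements hold for $\psi(u)$, with a constant $C^*$ and a function $\Pi^*$ in place of $C$ and $\Pi$. For every $a>0$ the law of $R$ is in the Gumbel max-domain of attraction with auxiliary function $1/\gamma$.
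\end{theorem}

Thus Gumbel attraction survives the iteration of the scaling. Our second result, Theorem \ref{second}, shows that the existence of a smooth tail equivalent need not: the periodic factor in (b) cannot be omitted. For constant $Q$ we have $r=1+a$, so the threshold $a=1$ is where the tail of $R$ is of Gaussian order.

The threshold has a simple explanation. Ruin from level $u$ takes about $\tau(u)$ periods, each with a discount factor close to $1$. When $j$ periods remain, the next one lowers the phase of the reserve by $1$, up to an error with variance of order $j^{-a}$. The initial phase modulo $1$ is forgotten precisely when $\sum_jj^{-a}$ diverges.

The root $\gamma(u)$ is a local adjustment coefficient in the sense of Asmussen and Nielsen (1995). A similar equation appears heuristically in Section 4 of Ko{\l}odziejek (2018), and a level-dependent exponent is used for multiplicative Lindley recursions in the preprint arXiv:2612.32123. Our proof combines a WKB-type construction of an almost harmonic function, a change of measure in the spirit of Denisov et al.\ (2019), and a coupling controlled by a concave function of the distance, an idea familiar from Lindvall and Rogers (1986).

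Under the same assumptions we give two applications:\\
$\diamond$ the limit law of the maximum of the stationary recursion $X_j=M_jX_{j-1}+Q_j$ with $Q\ge0$,\\
$\diamond$ the limit behavior of the time of ruin.

Section 2 defines $F$ and examines both sides of the threshold. Section 3 contains the applications, and Section 4 the proofs.

\section{The Exponent and the Periodic Factor}

Call a function $g$ \emph{admissible} if $g-\gamma\in\Sy^{r-1-d}$. For such $g$ define the following functions of a large variable $w$:
\begin{equation}\label{step}
\begin{gathered}
\kappa=wg(w),\qquad v=\ell'(\kappa),\qquad z=g(w)e^{v},\qquad w^+=we^{-v}+k'(z),\\
I=zk'(z)-k(z)+\ell(\kappa)-\kappa v,\qquad b=\tfrac12\bigl(g'(w)k''(z)-w\kappa'(w)\ell''(\kappa)\bigr).
\end{gathered}
\end{equation}
One may think of $w^+\mapsto w$ as the most likely step of the reserve on the way to ruin, of $I$ as its entropy cost, and of $b$ as the correction due to fluctuations. Put
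\begin{equation}\label{err}
\Er g(w)=\int_w^{w^+}g(x)\,dx-I-b
\end{equation}
and, with $J=\lfloor a\rfloor+1$,
\begin{equation}\label{F}
g_0=\gamma,\qquad g_{j+1}=g_j-\frac{\Er g_j}{\mu},\qquad F(u)=\int_{u_0}^ug_J(x)\,dx .
\end{equation}
By Lemma \ref{expo} every $g_j$ is admissible, so the recursion is well defined.

For $\lambda\in(0,1)$ and $\ve\in[0,1/2]$ let $Z_{\lambda,\ve}$ be independent of $(M,Q)$, equal to $1$ with probability $\lambda$ and to $\ve$ otherwise. The factor $Z_{\lambda,\ve}M$ satisfies {\bf A2} with the same $a$ and $L$, and its law is within $1-\lambda$ of that of $M$ in total variation.

\begin{theorem}\label{second}
Assume {\bf A1} and {\bf A2}.\\
(a) If $a<1$, then for some $C_1\in(0,\infty)$
\begin{equation}\label{closed}
\pk{R>u}\sim C_1u^{-ad/2}\exp\Bigl(\tfrac12k(\gamma(u))-\int_{u_0}^u\gamma(x)\,dx\Bigr),\qquad u\to\infty,
\end{equation}
and the same holds for $\psi(u)$ with a possibly different constant.\\
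(b) Let $a>1$. For every $\lambda\in(0,1)$ outside a countable set there is $\ve_0>0$ such that, for all $\ve\in[0,\ve_0]$, the functions $\Pi$ and $\Pi^*$ of the pair $(Z_{\lambda,\ve}M,Q)$ are non-constant. For such a pair neither the tail of the perpetuity nor the ruin probability is asymptotically equivalent to $e^{-f(u)}$ for any $f\in\bigcup_m\Sy^m$.
\end{theorem}

\begin{rem}\rm
Statement (b) excludes every equivalent of the form $\varrho(u)\exp(-\sum_{i\le n}c_iu^{r_i})$ with $\varrho$ regularly varying, since $\varrho$ may be taken smoothly varying (Theorem 1.8.2 in Bingham et al.\ (1987)). We do not claim that $\Pi$ is non-constant for every pair with $a>1$. Theorem \ref{time} gives a form of the transition that holds for every pair satisfying {\bf A1} and {\bf A2}.
\end{rem}

\begin{rem}\rm
Formula \eqref{closed} can already fail at $a=1$. Let $Q=1$ and let $V$ have the L\'evy density $(4\pi v^3)^{-1/2}e^{-1/(4v)}$. Then $\ell(\kappa)=\sqrt\kappa$ and $\gamma(u)=u$. For $g(w)=w-1/2+\beta/w$, expansion in powers of $1/w$ gives
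\[
w^+-w=\frac12+\frac{48\beta-1}{192w^2}+O(w^{-3}),\qquad I=\frac w2-\frac18+\frac{16\beta-1}{64w}+O(w^{-2}),
\]
and $b=1/(4w)+O(w^{-2})$. Hence $\Er g-(\beta/2-23/96)/w\in\Sy^{-2}$. By Lemma \ref{expo} and Theorem \ref{main},
\[
\pk{R>u}\sim C\,u^{-23/48}\exp\bigl(-u^2/2+u/2\bigr)
\]
for some $C>0$, whereas \eqref{closed} would give the power $u^{-1/2}$.
\end{rem}

\section{Applications}

\subsection{Maximum of the stationary recursion}
Let $X_j=M_jX_{j-1}+Q_j$, $j\in\Z$, be the stationary solution, so that each $X_j$ has the law of $R$. Hitczenko (2011) studied the Gumbel limit of its maximum for constant $Q$, and pointed out that the lack of precise tail asymptotics leaves little control of the norming constants. Theorem \ref{main} supplies them in terms of $F$ and $\Pi$. For $a\le1$ we set $\Pi\equiv C$.

\begin{theorem}\label{max}
Assume {\bf A1}, {\bf A2} and $Q\ge0$. Let $b_n\to\infty$ solve $F(b_n)=\log n$. Then for every $t\in\R$
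\[
\lim_{n\to\infty}\pk{\gamma(b_n)\Bigl(\max_{1\le j\le n}X_j-b_n\Bigr)-\log\Pi(\tau(b_n))\le t}=\exp(-e^{-t}).
\]
\end{theorem}

\subsection{Time of ruin}
In the setting of Kesten and Goldie the time of ruin was analyzed by Buraczewski et al.\ (2016). In our setting its fluctuations are measured by
\[
s^2(u)=\int_{u_0}^u\frac{\sigma^2(x)}{\mu^3(x)}\,dx ,
\]
which is of order $u^{(1-a)d}$ for $a<1$, of order $\log u$ for $a=1$, and bounded for $a>1$.

\begin{theorem}\label{time}
Assume {\bf A1} and {\bf A2}, and let $u\to\infty$.\\
(a) If $a\le1$, then the law of $(\nu_u-\tau(u))/s(u)$ given $\nu_u<\infty$ converges weakly to $N(0,1)$.\\
(b) If $a>1$, then the laws of $\nu_u-\tau(u)$ given $\nu_u<\infty$ are tight. Moreover, there is a bounded, uniformly continuous function $\Gamma$ on $\R$ such that
\[
\sup_{n\in\Z}\left|\pk{\nu_u\le n\mid\nu_u<\infty}-\frac{\Gamma(\tau(u)-n)}{\Pi^*(\tau(u))}\right|\to0 .
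\]
\end{theorem}

So for $a>1$ the initial capital determines the time of ruin up to a stochastically bounded error, although that time tends to infinity.

\section{Proofs}

Below $c,C$ are positive constants that may change from line to line. We use the following elementary rules. We have $\Sy^m\Sy^{m'}\subset\Sy^{m+m'}$. If $g\in\Sy^m$ and $g(x)\sim cx^m$, then by the Arzel\`a--Ascoli theorem $t\mapsto x^{-m}g(tx)$ converges with all its derivatives on compact subsets of $(0,\infty)$, so the relation may be differentiated. For such $g$ we have $1/g\in\Sy^{-m}$. If also $m>0$, then the inverse of $g$ is in $\Sy^{1/m}$, and $f\circ g\in\Sy^{mm'}$ for $f\in\Sy^{m'}$. In that case, for $\delta\in\Sy^{-d}$, the integral form of the remainder shows that $f(g\cdot(1+\delta))$ differs from its Taylor polynomial of degree $j-1$ in $\delta$ by an element of $\Sy^{mm'-jd}$.

Put $\theta=a/(1+a)$ and note that
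\[
r=q/(q-\theta)>1,\qquad r\theta=(r-1)q=r-d=ad .
\]

\begin{lema}\label{laplace}
Under {\bf A2} we have $\ell\in\Sy^\theta$ and $\ell(\kappa)\sim c\kappa^\theta$. Under the measure $e^{\ell(\kappa)-\kappa V}d\PP$, the law of $(V-\ell'(\kappa))/\sqrt{-\ell''(\kappa)}$ tends to $N(0,1)$ in total variation as $\kappa\to\infty$.

If $Q$ has density $e^{-h_1(x)}$ for large $x$, where $h_1\in\Sy^p$, $h_1(x)\sim cx^p$ and $p>1$, then $k\in\Sy^q$ and $k(z)\sim L_0z^q$ with $q=p/(p-1)$ and some $L_0>0$.
\end{lema}

\prooflem{laplace}
Put $\omega=\kappa^\theta$, $t=\log\kappa$ and $v=\kappa^{\theta-1}s$. Then $\kappa v+h(1/v)=\omega f(s,t)$, where $f(s,t)=s+\kappa^{-\theta}h(\kappa^{1-\theta}/s)$. For $s$ in a compact subset of $(0,\infty)$ all partial derivatives of $f$ stay bounded as $t\to\infty$. Moreover $f(\cdot,t)$ converges with all derivatives to $s+Ls^{-a}$, which has a unique, non-degenerate minimum. Near this minimum the Morse lemma gives a substitution $s=s(x,t)$ with $f=f_0(t)+x^2/2$. Here $f_0$ and $s$ have bounded derivatives of all orders, and $f_0(t)$ and $\partial_xs(0,t)$ have positive limits. With a smooth cut-off $\chi(x)$ of small support, equal to $1$ near $0$,
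\[
\E M^\kappa=\kappa^{\theta-1}\omega^{-1/2}e^{-\omega f_0(t)}\Bigl(\int e^{-x^2/2}(\chi\,\partial_xs)(x\omega^{-1/2},t)\,dx+e(t)\Bigr).
\]
The term $e(t)$ comes from the values of $V$ removed by the cut-off, where either $V\ge v_0$ or $f\ge f_0+c$. Differentiating it in $t$ produces only polynomial factors in $\omega$ and $\kappa V$. Hence $e$ and each of its derivatives is $O(e^{-c\omega})$. The integral has a positive limit and bounded $t$-derivatives of all orders. Taking logarithms proves the claims about $\ell$. The same substitution and Scheff\'e's lemma give convergence to the normal law in total variation, together with the first two moments.

For $Q$ the argument is the same, with $\omega=z^q$, the substitution $Q=z^{q-1}s$ and the limit function $cs^p-s$. The part of the law below a fixed point contributes $O(e^{Cz})$ to $\E e^{zQ}$ and to each of its derivatives.
\QED

The convex function $z\mapsto k(z)-\ell(uz)$ has a non-positive limit at $0$, is negative at $1$ for large $u$, and tends to infinity. So $\gamma$ is well defined, and it is the inverse of $z\mapsto\ell^{-1}(k(z))/z$. By the rules above $\gamma\in\Sy^{r-1}$ and $\mu\in\Sy^{1-d}$, and
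\begin{equation}\label{orders}
\gamma\sim cu^{r-1},\quad k(\gamma)\sim cu^{ad},\quad \gamma\mu\sim(q-\theta)k(\gamma),\quad \gamma^2\sigma^2\sim(q-\theta)(q+\theta-1)k(\gamma).
\end{equation}
In particular $\tau\sim cu^d$ and $\sigma^2/\mu^2\sim c\tau^{-a}$.

\begin{lema}\label{expo}
Every $g_j$ is admissible, $\Er g_j\in\Sy^{(a-1-j)d}$ and $g_{j+1}-g_j\in\Sy^{(a-j)d-1}$. Further,
\begin{equation}\label{g1}
g_1\equiv\gamma-\tfrac12\gamma'k'(\gamma)+\tfrac12(\log(\gamma\mu))'\pmod{\Sy^{r-1-2d}}.
\end{equation}
Any two admissible functions $g$ with $\Er g\in\Sy^{-2d}$ differ by an element of $\Sy^{-1-d}$.
\end{lema}

\prooflem{expo}
For admissible $g$, formulas \eqref{step} give
\begin{equation}\label{basic}
v,\ b,\ z/\gamma-1\in\Sy^{-d},\qquad w^+-w-\mu\in\Sy^{1-2d},\qquad g(w^+)-z\in\Sy^{r-1-d}.
\end{equation}
Let $f\in\Sy^{m-1}$ with $m\le r-d$. Apply \eqref{step} to $g+sf$, $0\le s\le1$, and denote $\partial_s$ by a dot. Uniformly in $s$, we have $\dot\kappa/\kappa,\dot z/z\in\Sy^{m-r}$, hence $\dot v,\dot b\in\Sy^{m-r-d}$ and $\dot w^+\in\Sy^{m-r+1-d}$. Since $zwe^{-v}=\kappa$,
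\[
\dot I=zk''(z)\dot z-\kappa\dot v=z\dot w^+ .
\]
Therefore
\[
\partial_s\Er(g+sf)=\int_w^{w^+}f(x)\,dx+\bigl((g+sf)(w^+)-z\bigr)\dot w^+-\dot b .
\]
Integrating in $s$ and using \eqref{basic} and $r>d$, we obtain
\begin{equation}\label{lin}
\Er(g+f)\equiv\Er g+\mu f\pmod{\Sy^{m-2d}}.
\end{equation}

Now take $g=\gamma$. Differentiating the identities $k(\gamma)=\ell(\kappa)$ and $\gamma\mu=\gamma k'(\gamma)-k(\gamma)+\ell(\kappa)-\kappa\ell'(\kappa)$ gives
\begin{equation}\label{ident}
\gamma'\mu=\gamma v,\qquad \kappa'=\gamma k'(\gamma)/\mu,\qquad (\gamma\mu)'=\gamma\bigl(\gamma'k''(\gamma)-w\kappa'\ell''(\kappa)\bigr).
\end{equation}
By Taylor's formula, $w^+-w\equiv\mu+wv^2/2+k''(\gamma)\gamma v$ modulo $\Sy^{1-3d}$. Modulo $\Sy^{r-3d}$ we have
\[
\int_w^{w^+}\gamma(x)\,dx\equiv\gamma\cdot(w^+-w)+\tfrac12\gamma'\mu^2,\qquad I\equiv\gamma\mu+k''(\gamma)\gamma^2v,\qquad b\equiv\frac{(\gamma\mu)'}{2\gamma}.
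\]
As $\gamma wv^2+\gamma'\mu^2=\gamma v(wv+\mu)=\gamma'\mu k'(\gamma)$, it follows that
\[
\Er\gamma\equiv\tfrac12\mu\bigl(\gamma'k'(\gamma)-(\log(\gamma\mu))'\bigr)\pmod{\Sy^{r-3d}}.
\]
This proves \eqref{g1} and $\Er g_0\in\Sy^{r-2d}=\Sy^{(a-1)d}$. The claims about $g_j$ follow by induction from \eqref{lin} with $m=(a-j)d$.

Finally, let $f\in\Sy^{m-1}$, $m\le r-d$, be the difference of two functions as in the last claim. By \eqref{lin} we may replace $m$ by $\max(m-d,-d)$. Finitely many repetitions give $m=-d$.
\QED

From now on $g=g_{J+1}$, and \eqref{step} refers to this function. Then $\Er g\in\Sy^{-2d}$, and $g-g_J$ is integrable at infinity.

\begin{lema}\label{phase}
There is $\phi\in\Sy^d$ such that $\phi(w)-\tau(w)\to0$ and
\[
\phi(w^+)-\phi(w)=1+O(w^{-(1+a/2)d}),\qquad w\to\infty .
\]
\end{lema}

\prooflem{phase}
Put $\bar a=\min(a,1)$, $\bar v=\ell'(w\gamma)$, $A=k'(\gamma)$ and $B=w\bar v$, so that $\mu=A-B$. By Lemma \ref{expo}, $g\equiv\gamma-\gamma'A/2$ modulo $\Sy^{r-1-(1+\bar a)d}$. Hence
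\[
w^+-w\equiv\mu+\tfrac12B\bar v+k''(\gamma)\gamma\bar v-\tfrac12\sigma^2\gamma'A\pmod{\Sy^{1-(2+\bar a)d}}.
\]
From \eqref{ident} we get $k''(\gamma)\gamma\bar v=A'\mu$ and $\sigma^2\gamma'A=AA'-BB'+B\bar v$. So, modulo $\Sy^{-(1+\bar a)d}$,
\begin{align*}
\tau(w^+)-\tau(w)&\equiv\frac{w^+-w}{\mu}-\frac{\mu'}2\equiv1+\frac{A'+B'}2-\frac{AA'-BB'}{2\mu}\\
&=1+\frac{AB'-A'B}{2\mu}=1+\mu\Bigl(\frac A{2\mu}\Bigr)'.
\end{align*}
By \eqref{orders}, $A/\mu\to r$. Thus $\phi_1=\tau-A/(2\mu)+r/2$ satisfies $\phi_1-\tau\to0$, and its error $e_1(w)=\phi_1(w^+)-\phi_1(w)-1$ lies in $\Sy^{-(1+\bar a)d}$. Adding to $\phi_1$ the function $\int_w^\infty e_1/\mu$, which tends to $0$, gives an error in $\Sy^{-(2+\bar a)d}$. Each repetition of this correction gains $d$ in the exponent, so finitely many suffice.
\QED

Modify $g$ and $\phi$ below some large level so that both are continuous and non-decreasing on $\R$, with $g=0$ on $(-\infty,0]$ and $\phi\ge1$. Adding to $F$ a function with a finite limit changes the claims only by constant factors. We may therefore take $F(u)=\int_0^ug$, which is convex and non-decreasing. Put $W=e^{-F}$, with $W(-\infty)=1$ and $W(\infty)=0$.

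The reserve after one period is $U=(u-Q)/M$. If $M=0$, we set $U=\infty$ for $Q\le u$ and $U=-\infty$ for $Q>u$. Iterating, with $\pm\infty$ absorbing, gives a Markov chain $U_n$ with $U_0=u$ and $\nu_u=\inf\{n:U_n<0\}$.

\begin{lema}\label{one}
For large $u$ put $y=\phi(u)$. There is an event $\Omega_u\subset\{M>0\}$, determined by $(M,Q)$, such that
\begin{equation}\label{harm}
\E[W(U);\Omega_u]=W(u)\bigl(1+O(y^{-2})\bigr),\qquad \E[W(U);\Omega_u^c]\le W(u)e^{-cy^a}.
\end{equation}
Under the probability measure $\tP$ proportional to $W(U)1_{\Omega_u}d\PP$, the rv $\zeta=\phi(U)-y+1$ satisfies
\begin{equation}\label{mom}
|\zeta|\le\tfrac12,\quad \tE\zeta=O(y^{-1-a/2}),\quad \tE\zeta^2\sim\frac{\sigma^2(u)}{\mu^2(u)}\sim c_0y^{-a},\quad \tE|\zeta|^3=O(y^{-3a/2})
\end{equation}
for some $c_0>0$, and the law of $y^{a/2}\zeta$ tends to $N(0,c_0)$ in total variation.
\end{lema}

\prooflem{one}
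The map $w\mapsto w^+$ has derivative tending to $1$, so we can choose $w\sim u$ with $w^+=u$. Put $K=y^a$; then $\kappa$ is of order $Ky$. Let
\[
d\PP_*=e^{zQ-k(z)-\kappa V+\ell(\kappa)}d\PP,\qquad \xi=z(Q-k'(z)),\qquad\eta=\kappa(V-v),\qquad\Lambda=|\xi|+|\eta| .
\]
Under $\PP_*$ the rvs $\xi,\eta$ are independent and centered, with variances $z^2k''(z)$ and $-\kappa^2\ell''(\kappa)$. The bounds on $k''$ and $\ell''$ give
\begin{equation}\label{subg}
\E_*e^{t\Lambda}\le4e^{CKt^2}\quad(0\le t\le\tfrac12),\qquad \PP_*\{\Lambda>t\sqrt K\}\le4e^{-ct^2}\quad(0\le t\le\sqrt K).
\end{equation}
On $\{M>0\}$ we have $U=w(1-\xi/\kappa)e^{\eta/\kappa}$. Put $\rho=F(U)-F(w)-\eta+\xi$. By \eqref{err}, for every event $D\subset\{M>0\}$,
\begin{equation}\label{tilt}
\E[W(U);D]=W(u)\,e^{\Er g(w)+b}\,\E_*[e^{-\rho};D].
\end{equation}

Let $\Omega_u=\{\Lambda\le\delta K\}$, where $\delta\in(0,1)$ is fixed below. On $\Omega_u$, Taylor's formula for $t\mapsto F(e^t)$ yields
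\[
\rho=\frac{w\kappa'(w)(\eta-\xi)^2-\kappa\xi^2}{2\kappa^2}+O(\Lambda^3/\kappa^2),\qquad |\rho|\le \frac{C\Lambda^2}{Ky}.
\]
By \eqref{subg}, $\E_*[(\Lambda/\sqrt K)^je^{|\rho|};\Omega_u]=O(1)$ and $\E_*[\Lambda^j;\Omega_u^c]=O(e^{-cK})$ for each $j\ge0$. Since $w\kappa'=\kappa+w^2g'$ and $z/\kappa=e^v/w$, the quadratic term in $\rho$ has $\PP_*$-mean
\[
\tfrac12\bigl(e^{2v}g'(w)k''(z)-w\kappa'(w)\ell''(\kappa)\bigr)=b+O(y^{-2}).
\]
Hence $\E_*[e^{-\rho};\Omega_u]=1-b+O(y^{-2})$. As $b=O(1/y)$ and $\Er g(w)=O(y^{-2})$, the first part of \eqref{harm} follows from \eqref{tilt}.

For the second part fix a small $\epsilon>0$. Suppose first that $M>0$ and $\xi\le\epsilon\kappa$. Then $U\ge w(1-\xi/\kappa)(1+\eta/\kappa)$, and convexity of $F$ gives $\rho\ge-\xi\eta/\kappa$. Since $\eta/\kappa\ge-v$ and $v\to0$, we get $\rho\ge-\epsilon\Lambda$. By \eqref{subg},
\[
\E_*[e^{\epsilon\Lambda};\Lambda>\delta K]\le4\exp(-\epsilon\delta K+4C\epsilon^2K)\le e^{-cK}
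\]
if $\epsilon$ is small in terms of $\delta$. If $M=0$ and $\xi\le\epsilon\kappa$, then $Q<u$ and $W(U)=0$. Finally, $\xi>\epsilon\kappa$ implies $Q>\epsilon u/2$. For $Q\ge0$ we always have $F(u)-F(U)\le F(u)-F(u-Q)\le g(u)Q$, so
\begin{equation}\label{bigQ}
\E[W(U);Q>\epsilon u/2]\le W(u)\exp\bigl(k(2g(u))-\epsilon ug(u)/2\bigr)\le W(u)e^{-cKy}.
\end{equation}
This proves \eqref{harm}.

By Lemma \ref{phase} and Taylor's formula, on $\Omega_u$
\[
\zeta=\alpha(\eta-\xi)+O(y\Lambda^2/\kappa^2)+O(y^{-1-a/2}),\qquad \alpha=\frac{w\phi'(w)}\kappa\sim\frac1{\gamma(u)\mu(u)}\sim\frac cK .
\]
Thus $|\zeta|\le1/2$ if $\delta$ is small and $u$ is large. On $\Omega_u$ the density $d\tP/d\PP_*$ equals $1+O(y^{-1}(1+\Lambda^2/K)e^{|\rho|})$. Therefore $\tE(\eta-\xi)=O(\sqrt K/y)$, $\tE(\eta-\xi)^2\sim\gamma^2(u)\sigma^2(u)$ and $\tE\Lambda^j=O(K^{j/2})$. This gives \eqref{mom}.

The total variation distance between $\tP$ and $\PP_*$ tends to $0$. Under $\PP_*$ the law of $\eta/\sqrt K$ tends to a non-degenerate centered normal law in total variation, by Lemma \ref{laplace}. The cumulant generating function of $\xi/\sqrt K$ converges, so this rv tends weakly to a centered normal law, which is degenerate if $q=1$. For fixed $\xi$, the map $\eta/\sqrt K\mapsto\sqrt K\zeta$ differs from $c(\eta-\xi)/\sqrt K$ by $o(1)$ in $C^1$ on compact sets, uniformly for bounded $\xi/\sqrt K$. So the conditional law of $\sqrt K\zeta$ given $\xi$ is close in total variation to a fixed normal law shifted by $-c\xi/\sqrt K$. Convolution with a normal law turns weak convergence into convergence in total variation, and the last claim follows.
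\QED

\begin{lema}\label{upper}
Let $\beta=0$, or let $\beta>0$ and $a>1$. Then for all $u\in\R$
\[
\E[e^{-\beta\nu_u};\nu_u<\infty]\le C_\beta W(u)e^{-\beta\phi(u)}.
\]
\end{lema}

\prooflem{upper}
Take $\epsilon\in(0,1)$, with $\epsilon<\min(a/2,a-1)$ if $\beta>0$, and put $W_\beta=W\exp(-\beta\phi-\phi^{-\epsilon})$. Since $\phi(U)\le y-1/2$ on $\Omega_u$, Lemma \ref{one} gives
\[
\frac{e^{-\beta}\,\E W_\beta(U)}{W_\beta(u)}\le(1+Cy^{-2})\exp(-\tfrac12\epsilon y^{-1-\epsilon})\,\tE e^{-\beta\zeta}+\exp(\beta y+1-cy^a).
\]
For $\beta>0$ we have $\tE e^{-\beta\zeta}=1+O(y^{-1-a/2}+y^{-a})$. In both cases the right side is at most $1$ for $u$ above some $u_\beta>0$. So $e^{-\beta n}W_\beta(U_n)$, stopped on entering $[-\infty,u_\beta]$, is a non-negative supermartingale. On that set $W_\beta$ is bounded away from $0$, and the chain enters it no later than $\nu_u$. Optional stopping completes the proof.
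\QED

Let $Y_j$ be the Markov chain that moves from a large state $y$ to $y-1+\zeta$, where $\zeta$ has the law described in Lemma \ref{one}. We write $\tP_y$ for its law when $Y_0=y$, and $\zeta_j=Y_j-Y_{j-1}+1$. The next lemma plays the role of the renewal theorem.

\begin{lema}\label{renewal}
Fix a large $y_0$. Let $G(y,n)$, $y\ge y_0-2$, $n\in\Z$, be measurable, with
\[
|G|\le1,\qquad |G(y,n)-\tE_yG(Y_1,n-1)|\le y^{-2}\quad\text{for }y\ge y_0 .
\]
(a) If $a\le1$ and $G$ does not depend on $n$, then $G$ has a limit as $y\to\infty$.\\
(b) If $a>1$, then there is a uniformly continuous function $\Gamma$ on $\R$ such that
\begin{equation}\label{rate}
|G(y,n)-\Gamma(y-n)|\le Cy^{-(a-1)/(4a)},\qquad y\ge y_0,\ n\in\Z,
\end{equation}
where $C$ does not depend on $G$. If $G$ does not depend on $n$, then $\Gamma$ has period $1$.
\end{lema}

\prooflem{renewal}
For large $m$ let $T_m=\inf\{j:Y_j\le m\}$. Every step of $Y$ lies in $[-3/2,-1/2]$. Hence, for each $\beta>0$,
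\begin{equation}\label{sums}
\sum_{j<T_m}Y_j^{-1-\beta}\le C_\beta m^{-\beta},\qquad \sum_{j<T_m}Y_j^{-a}\ge c\Sigma,\quad\text{where }\Sigma=\int_m^{Y_0}t^{-a}dt .
\end{equation}
In particular, for every stopping time $T\le T_m$,
\begin{equation}\label{stop}
G(y,n)=\tE_yG(Y_T,n-T)+O(1/m).
\end{equation}

Let $m^{-a/2}\le\Delta\le m/2$ and $y,y'\ge2m$. We couple two copies $Y,Y'$ started at $y,y'$. Put $D_j=Y_j-Y_j'$, and let $T$ be the first time at which $D_j=0$, $|D_j|>\Delta$ or $Y_j\le m$. Consider a time $j<T$ and write $t=Y_j$; then $Y_j'\in[t/2,3t/2]$. Let $A$ be a large constant.

If $|D_j|>At^{-a/2}$, the two copies move independently. For all real $x$ we have $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$. By \eqref{mom}, the conditional mean of $|D_{j+1}|^{1/2}-|D_j|^{1/2}$ is therefore at most
\[
Ct^{-1-a/2}|D_j|^{-1/2}-ct^{-a}|D_j|^{-3/2}+Ct^{-3a/2}|D_j|^{-5/2}.
\]
For $A$ large enough this is at most $Ct^{-1-a/4}-ct^{-a}\Delta^{-3/2}$.

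If $|D_j|\le At^{-a/2}$, we use a maximal coupling of the next states. By the total variation limit in Lemma \ref{one}, they coincide with probability at least some $p_A>0$, provided $m$ is large. Also, the conditional mean of $|D_{j+1}|^{1/2}$ is at most $C_At^{-a/4}$. So, for a large constant $B$, the process
\[
\Psi_j=|D_j|^{1/2}+BY_j^{-a/4}1_{\{D_j\ne0\}}
\]
decreases in conditional mean by at least $t^{-a/4}\ge t^{-a}\Delta^{-3/2}$ at such a step.

In both cases the conditional mean of $\Psi_{j+1}-\Psi_j$ is at most $Ct^{-1-a/4}-ct^{-a}\Delta^{-3/2}$. Summing up to the bounded time $T$ and using \eqref{sums}, we get
\[
\tE\Psi_T+c\Delta^{-3/2}\,\tE\sum_{j<T}Y_j^{-a}\le|y-y'|^{1/2}+Cm^{-a/4}.
\]
If $D_T\ne0$, then either $\Psi_T\ge\Delta^{1/2}$ or the sum is at least $c\Sigma$. We use Markov's inequality and apply \eqref{stop} to both copies, with $m/2$ in place of $m$. This gives, with $\Sigma=\int_m^yt^{-a}dt$,
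\begin{equation}\label{mod}
|G(y,n)-G(y',n)|\le C\bigl(|y-y'|^{1/2}+m^{-a/4}\bigr)\bigl(\Delta^{-1/2}+\Delta^{3/2}/\Sigma\bigr)+C/m .
\end{equation}

{\it Ad (a).} Here $\Sigma\to\infty$ as $y\to\infty$. Take $\Delta=m/2$, let $y\to\infty$, and then let $m\to\infty$. By \eqref{mod}, the oscillation of $G$ on $[y-2,y]$ tends to $0$. Since $Y_{T_m}\in[m-2,m]$, \eqref{stop} now shows that $\sup_{y\ge m}|G(y)-G(m)|\to0$ as $m\to\infty$.

{\it Ad (b).} Take $\Delta=m^{(1-a)/2}$. Then $\Sigma\ge c\Delta^2$, and \eqref{mod} becomes
\begin{equation}\label{mod2}
|G(y,n)-G(y',n)|\le Cm^{(a-1)/4}|y-y'|^{1/2}+Cm^{-1/4},\qquad y,y'\ge2m .
\end{equation}
Start the chain at $y+j$, where $y$ is large and $j\ge0$ is an integer, and let $T=\min(j,T_{y/2})$. By \eqref{mom} and \eqref{sums}, the sum $\Xi=\sum_{i\le T}\zeta_i$ satisfies $\tE\Xi^2\le Cy^{1-a}$. If $|\Xi|<y/2$, then $Y_T=y+j-T+\Xi>y/2$, so $T=j$ and $Y_T=y+\Xi$. Now \eqref{stop}, and \eqref{mod2} with $m=y^{(a-1)/a}$, give
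\[
|G(y+j,n+j)-G(y,n)|\le Cy^{-(a-1)/(4a)}.
\]
Hence $\Gamma(s)=\lim_{n\to\infty}G(s+n,n)$ exists and satisfies \eqref{rate}. It is uniformly continuous by \eqref{mod2}. The last claim is clear from the definition of $\Gamma$.
\QED

\prooftheo{main}
Let $p_n(u)$, $n\in\Z$, be any one of
\[
\pk{R>u},\qquad\psi(u),\qquad\pk{R_n>u},\qquad\pk{\nu_u\le n},
\]
where the last two are taken to be $0$ for $n<0$. Extend $p_n$ to $\pm\infty$ by its limits. Conditioning on $(M_1,Q_1)$ gives $p_n(u)=\E p_{n-1}(U)$ for $u\ge0$. By Lemma \ref{upper}, $0\le p_n\le\psi\le CW$. So by \eqref{harm} the function
\begin{equation}\label{G}
G(y,n)=p_n(u)/W(u),\qquad y=\phi(u),
\end{equation}
satisfies the assumptions of Lemma \ref{renewal} after division by a constant.

For the first two choices $G$ does not depend on $n$, and \eqref{harm} also gives $G(y)\ge(1-Cy^{-2})\tE_yG(Y_1)$. The rv $R$ is unbounded above, because $\pk{Q>0}>0$ and $M$ has right endpoint $1$. So $G$ is bounded away from $0$ on $[m-2,m]$ for any fixed large $m$. Iterating the last inequality up to $T_m$ and using \eqref{sums}, we get $\inf_{y\ge m}G(y)>0$.

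Statements (a) and (b), for both $R$ and $\psi$, now follow from Lemma \ref{renewal} and $\phi-\tau\to0$. Finally, by \eqref{orders}, locally uniformly in $t$,
\[
F(u+t/\gamma(u))-F(u)\to t,\qquad\tau(u+t/\gamma(u))-\tau(u)\to0 .
\]
Thus $\pk{R>u+t/\gamma(u)}/\pk{R>u}\to e^{-t}$ locally uniformly in $t$.
\QED

\prooftheo{second}
{\it Ad (a).} Here $J=1$, and the remainder in \eqref{g1} is integrable because $r-2d=(a-1)d<0$. Integrate \eqref{g1} and use $\gamma\mu\sim cu^{ad}$.

{\it Ad (b).} We start with an observation. Let $p(u)\sim e^{-f_1(u)}P(\phi(u))$, where $f_1\in\bigcup_m\Sy^m$ and $P$ is continuous, positive and has period $1$. If also $p\sim e^{-f_2}$ with $f_2\in\bigcup_m\Sy^m$, then $P$ is constant. Indeed, $\phi^{-1}\in\Sy^{1/d}$, so $\log P(y)=f(y)+o(1)$ for some $m>0$ and $f\in\Sy^m$. For $j>m$ the $j$-th differences of $f$ with any fixed step tend to $0$. By periodicity those of $\log P$ vanish, and hence so do its Fourier coefficients of non-zero order.

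It therefore suffices to represent both probabilities of the new pair in this form with a non-constant $P$. They then have no equivalent $e^{-f_2}$, and by Theorem \ref{main} the functions $\Pi$ and $\Pi^*$ of that pair cannot be constant.

Let $p_n(u)$ be $\pk{R_n>u}$ or $\pk{\nu_u\le n}$ for the original pair. Let $p^{\lambda,\ve}(u)$ be, respectively, the perpetuity tail or the ruin probability of the pair $(Z_{\lambda,\ve}M,Q)$. Take $G$ from \eqref{G} and $\Gamma$ from Lemma \ref{renewal}. By Lemma \ref{upper}, for every $\beta>0$,
\begin{equation}\label{dom}
0\le G(y,n),\ \Gamma(y-n)\le C_\beta\min\bigl(1,e^{-\beta(y-n)}\bigr).
\end{equation}
For $\ve=0$ the new series is the original one stopped at an independent geometric time. Hence $p^{\lambda,0}=\sum_{n\ge1}(1-\lambda)\lambda^{n-1}p_n$. With $\lambda=e^{-\beta}$, \eqref{rate} and \eqref{dom} give
\[
\frac{p^{\lambda,0}(u)}{W(u)e^{-\beta y}}=(e^\beta-1)P_\beta(y)+o(1),\qquad P_\beta(y)=\sum_{n\in\Z}e^{\beta(y-n)}\Gamma(y-n).
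\]
The function $P_\beta$ is continuous and has period $1$. It is strictly positive by \eqref{rate}, because $\liminf_{n\to\infty}G(y,n)\ge\pk{R>u}/W(u)\ge c$ for every large $y$. Its first Fourier coefficient is
\[
\int_0^1P_\beta(y)e^{-2\pi iy}dy=\widehat\Gamma(\beta-2\pi i),\qquad\text{where}\quad\widehat\Gamma(\omega)=\int_\R e^{\omega s}\Gamma(s)\,ds .
\]
By \eqref{dom}, $\widehat\Gamma$ is analytic in the half-plane $\operatorname{Re}\omega>0$. It is positive on the positive real axis, so it has at most countably many zeros. Thus $P_\beta$ is non-constant for all $\lambda$ outside a countable set. This settles the case $\ve=0$.

Fix such a $\lambda$, and let $W,\phi,\Omega_u,\tP$ now be those of the pair $(Z_{\lambda,0}M,Q)$. Realize all the $Z_{\lambda,\ve}$ so that they equal $1$ on the same event, which contains $\Omega_u$. Off this event the multiplier is at most $1/2$, so $U\ge3u/2$ or $Q>u/4$. The estimate \eqref{bigQ} holds for any multiplier in $[0,1)$. Hence the complement of this event contributes at most $W(3u/2)+W(u)e^{-cy^a}$ to $\E W(U)$.

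Consequently Lemma \ref{one} holds for every $\ve\in[0,1/2]$ with these same $W,\phi,\Omega_u,\tP$, and with constants independent of $\ve$. The proofs of Lemma \ref{upper} and Theorem \ref{main} then give positive continuous functions $P^\ve$ of period $1$ such that
\[
\bigl|p^{\lambda,\ve}(u)/W(u)-P^\ve(y)\bigr|\le Cy^{-(a-1)/(4a)},
\]
with $C$ independent of $\ve$. By the case already treated, $P^0$ has oscillation $\varpi>0$. Choose continuity points $u_1,u_2$ of $p^{\lambda,0}$ such that $P^0(\phi(u_1))-P^0(\phi(u_2))>\varpi/2$ and such that the above bound is below $\varpi/10$ at both points. The partial sums for $\ve$ and for $0$ differ by at most $\ve\sum_jM_1\cdots M_{j-1}|Q_j|$, and this series converges almost surely. So $p^{\lambda,\ve}(u_i)\to p^{\lambda,0}(u_i)$ as $\ve\to0$. Hence $P^\ve(\phi(u_1))\ne P^\ve(\phi(u_2))$ for all small $\ve$.
\QED

\prooftheo{max}
Put $u=b_n+(t+\log\Pi(\tau(b_n)))/\gamma(b_n)$. By Theorem \ref{main}, both $n\pk{R>u}$ and $n\pk{R>u+1/n}$ tend to $e^{-t}$. Let $m=\lceil\log^2n\rceil$ and
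\[
X_j'=\sum_{i=0}^{m-1}M_j\cdots M_{j-i+1}Q_{j-i}.
\]
The rv $X_j-X_j'$ is non-negative and has mean $(\E M)^m\E R=o(n^{-2})$. Therefore $n\pk{X_0'>u}\to e^{-t}$ and $n\pk{X_0'\le u<X_0}\to0$, and it suffices to treat the $m$-dependent sequence $X'$. With $p=\pk{X_0'>u}$, Theorem 1 in Arratia et al.\ (1989) gives
\[
\Bigl|\PP\Bigl\{\max_{1\le j\le n}X_j'\le u\Bigr\}-e^{-np}\Bigr|\le n(2m+1)p^2+2n\sum_{j=1}^m\pk{X_0>u,X_j>u}.
\]
The first term tends to $0$. Write $\mu=\mu(u)$. Considering the first exceedance after time $0$, we get for $1\le j\le m$
\[
\pk{X_0>u,X_j>u}\le\pk{R>u+\mu}+m\,\pk{R>u}\pk{M(u+\mu)+Q>u}.
\]
By Theorem \ref{main} and \eqref{orders}, $\pk{R>u+\mu}\le\pk{R>u}\exp(-cu^{ad})$. For a large constant $A$, the last event in the display implies $Q>A\mu$ or $1-M<(A+1)\mu/u$. Both have probability at most $\exp(-cu^{ad})$, the first by the bound $\exp(k(\gamma)-A\gamma\mu)$ and the second by {\bf A2}. Since $u$ is of order $(\log n)^{1/r}$, we have $m^2\exp(-cu^{ad})\to0$, and the claim follows.
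\QED

\prooftheo{time}
We first show that
\begin{equation}\label{late}
\sup_{u\ge0}\pk{n<\nu_u<\infty}\to0,\qquad n\to\infty .
\end{equation}
Given $x>0$, choose $n_0$ with $p_0=\pk{\nu_x\le n_0}>0$. By the Markov property and monotonicity in the initial capital,
\[
p_0\sum_{j\ge0}\pk{\nu_u>j,\,U_j\le x}\le\sum_{j\ge0}\pk{j<\nu_u\le j+n_0}\le n_0 .
\]
For each $j\le n$ we have $\pk{n<\nu_u<\infty}\le\psi(x)+\pk{\nu_u>j,\,U_j\le x}$. Averaging over $j$ gives the bound $\psi(x)+n_0/(p_0n)$, and \eqref{late} follows because $\psi(x)\to0$.

Let $G(y,n)=\pk{\nu_u\le n}/W(u)$ and $H(y)=\psi(u)/W(u)$, where $y=\phi(u)$. Then $G(y,n)=0$ for $n<0$. By \eqref{late}, $G(y,n)\to H(y)$ as $n\to\infty$, uniformly for bounded $y$.

{\it Ad (a).} Here $H(y)\to C^*$. By \eqref{stop}, for each large $m$ there are $n_m$ and $\epsilon_m$, with $\epsilon_m\to0$ as $m\to\infty$, such that for all $y\ge m$ and $n\in\Z$
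\[
\tP_y\{T_m\le n-n_m\}-\epsilon_m\le G(y,n)/H(y)\le\tP_y\{T_m\le n\}+\epsilon_m .
\]
Since $s(u)\to\infty$, it suffices to show that $(T_m-y)/s(u)$ is asymptotically $N(0,1)$ under $\tP_y$ for fixed $m$. We have $T_m-y=\sum_{j\le T_m}\zeta_j+O(1)$. By \eqref{mom} and \eqref{sums}, the sum of the conditional means of the $\zeta_j$ is bounded. Moreover $s^2(u)\sim c_0\Sigma$, and
\[
\Sigma=\int_m^yt^{-a}dt=\sum_{j<T_m}Y_j^{-a}(1-\zeta_{j+1})+O(1),\qquad\sum_{j<T_m}Y_j^{-3a/2}=o(\Sigma),
\]
with non-random bounds on the error terms. By \eqref{mom}, the sum of the conditional variances divided by $s^2(u)$ therefore tends to $1$ in probability, and the sum of the third absolute moments is $o(s^3(u))$. These are the hypotheses of the martingale central limit theorem in Lyapunov's form (Corollary 3.1 in Hall and Heyde (1980)), which gives the claim.

{\it Ad (b).} The uniform approximation follows from \eqref{rate}, Theorem \ref{main} and $\phi-\tau\to0$. Fix a large $m$ and write $s=y-n$ with $y\in[m,m+1)$ and $n\in\Z$. As $s\to\infty$ we eventually have $G(y,n)=0$, and as $s\to-\infty$ we have $G(y,n)-H(y)\to0$. Apply \eqref{rate} to $G$ and to $H$, and let $m\to\infty$. This shows that $\Gamma(s)\to0$ as $s\to\infty$ and that $\Gamma(s)-\Pi^*(s)\to0$ as $s\to-\infty$, which proves tightness.
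\QED

\end{document}
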